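# A SHORT CONVERGENCE PROOF FOR THE SECANT/FINITE DIFFERENCE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** G. Li proved that his secant/finite difference algorithm for sparse nonlinear equations, run with full steps, converges locally and $q$-superlinearly to a root with nonsingular Jacobian, provided that the Jacobian is Lipschitz continuous. This paper proves that theorem by one induction and a counting argument, assuming only that the Jacobian is continuous. No Kantorovich analysis, bounded deterioration theorem or Dennis–Moré criterion is used. When the Jacobian is Lipschitz continuous at the root, the same error inequality gives Li's $r$-order estimate. It also gives an $r$-order greater than one without his restriction on the zero components of the steps.

**Key words.** sparse nonlinear equations, secant method, finite difference, local convergence, superlinear convergence, $r$-order

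**AMS(MOS) subject classification.** 65H10

## 1. Introduction.

Let $D\subset R^n$ be open and convex, and let $F:D\to R^n$ be continuously differentiable. We are concerned with solving $F(x)=0$ by an iteration

$$B_ks^k=-F(x^k),\qquad x^{k+1}=x^k+s^k, \tag{1.1}$$

in which $B_k$ is built from values of $F$ and has the sparsity pattern $M$ of the Jacobian. Here $M$ is a set of index pairs such that $\partial F_l/\partial x_j$ vanishes on $D$ whenever $(l,j)\notin M$.

Curtis, Powell, and Reid [2] observed that one difference of function values can determine several columns of a sparse Jacobian approximation. Coleman and Moré [1] used graph coloring to find suitable groups of columns. The requirement on the groups is the following.

**Definition 1.1.** A partition $c_1,\dots,c_p$ of $\{1,\dots,n\}$ is *consistent* if, for each row $l$ and each group $c_i$, at most one $j\in c_i$ has $(l,j)\in M$.

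Li [5] took these differences along a path joining the last two iterates, which saves one function evaluation per iteration. His main result [5, Thm. 4.1] is that the resulting secant/finite difference (SFD) algorithm, with full steps, converges locally and $q$-superlinearly to a root with nonsingular Jacobian. It assumes that

$$\|(F'(x)-F'(y))e_j\|_2\le\alpha_j\|x-y\|_2,\qquad x,y\in D,\quad j=1,\dots,n. \tag{1.2}$$

Li's proof, the only earlier one known to us, has three stages. A Kantorovich-type theorem, proved by a majorizing sequence, keeps the evaluation points in $D$. A bounded deterioration estimate and a theorem of Dennis and Moré [3, Thm. 5.1] give linear convergence. Finally, the criterion [3, Thm. 3.1] for superlinear convergence is verified by treating separately the columns that are recomputed finitely often and infinitely often.

We replace these stages by two observations. First, a cube containing two consecutive iterates contains the whole path between them. In the maximum norm the evaluation points therefore need no separate control, and the column errors do not accumulate. Second, a column is recomputed as soon as it has been multiplied by a nonzero step component. Thus the $n$ columns held at any moment contribute to at most $n$ of the subsequent products $B_ks^k$.

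Several ingredients come from earlier work. The integral formula in Lemma 2.2 is Li's. So are the ideas of tracing a column back to its last computation and of discarding columns that multiply zero components. Identity (3.4) is the usual error identity for Newton-like methods; compare [3] and [6]. Everything we use is proved below.

The algorithm and the two observations are the subject of § 2. In § 3 we prove Li's theorem without (1.2), and then estimate the $r$-order under a Lipschitz condition at the root. Section 4 comments on the scope of the results.

Throughout, $e_j$ is the $j$th unit vector, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. A *cube* is a closed ball in this norm. Since $\|v\|\le\|v\|_2\le\sqrt n\,\|v\|$, Theorems 3.1 and 3.2 hold equally in the Euclidean norm used in [5]. Convergence to $x^*$ is *$q$-superlinear* if $\|x^{k+1}-x^*\|\le q_k\|x^k-x^*\|$ with $q_k\to0$. We say that a step $s$ *moves* coordinate $j$ if $s_j\ne0$.

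## 2. The SFD algorithm and two of its properties.

The following is [5, Algorithm 2.2] without a global strategy. We omit the stopping test, so the sequence stays constant if it reaches a root.

**Algorithm 2.1.** Take a consistent partition $c_1,\dots,c_p$ and points $x^{-1},x^0$ such that $s^{-1}=x^0-x^{-1}$ moves every coordinate. For $k=0,1,\dots$:

1. Put $z_0=x^k$, and for $i=1,\dots,p$ put
$$d_i=\sum_{j\in c_i}s_j^{k-1}e_j,\qquad z_i=z_{i-1}-d_i,\qquad y_i=F(z_{i-1})-F(z_i).$$
In particular, $z_p=x^{k-1}$.
2. For each $i$ and each $j\in c_i$, form column $j$ of $B_k$ as follows. If $s^{k-1}$ moves $j$, its $l$th entry is $e_l^Ty_i/s_j^{k-1}$ for $(l,j)\in M$, and zero for $(l,j)\notin M$. Otherwise, $B_ke_j=B_{k-1}e_j$.
3. Obtain $s^k$ and $x^{k+1}$ from (1.1).

**Lemma 2.2.** *If $x^{k-1}$ and $x^k$ lie in a cube $Q\subset D$, then so do $z_0,\dots,z_p$. If, moreover, $s^{k-1}$ moves $j\in c_i$, then*

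$$B_ke_j=\int_0^1F'(z_i+\theta d_i)e_j\,d\theta, \tag{2.1}$$

*which is an average of $F'(z)e_j$ over a segment in $Q$.*

*Proof.* Each coordinate of $z_i$ equals the corresponding coordinate of $x^{k-1}$ or of $x^k$, so $z_i\in Q$. If $(l,j)\notin M$, the $l$th entries of both sides of (2.1) vanish. If $(l,j)\in M$, consistency gives $e_l^TF'(z)d_i=s_j^{k-1}e_l^TF'(z)e_j$ on $D$. Substitute this in $e_l^Ty_i=\int_0^1e_l^TF'(z_i+\theta d_i)d_i\,d\theta$ and divide by $s_j^{k-1}$. ∎

Next we record how far back the columns contributing to $B_ks^k$ were computed. For $k\ge0$, let $\tau(k)$ be the largest integer $t\in[-1,k]$ such that

$$\text{every coordinate moved by } s^k \text{ is moved by one of } s^t,\dots,s^{k-1}.$$

The list is empty when $t=k$. The value $t=-1$ always qualifies, so $\tau(k)$ is defined as soon as $s^k$ is.

**Lemma 2.3.** *For each integer $t\ge0$, at most $t+n$ indices $k\ge0$ satisfy $\tau(k)<t$. Hence $\tau(k)\to\infty$ if all the iterates are defined.*

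*Proof.* There are $t$ indices with $0\le k<t$. If $\tau(k)<t\le k$, then for some coordinate $j$, the step $s^k$ is the first of $s^t,s^{t+1},\dots$ to move $j$. Each of the $n$ coordinates accounts for at most one such $k$. ∎

## 3. Local convergence of the algorithm.

In this section $x^*\in D$ is a point such that

$$F(x^*)=0\quad\text{and}\quad A=F'(x^*)\text{ is nonsingular}. \tag{3.1}$$

**Theorem 3.1.** *Let $F$ be continuously differentiable on $D$ and satisfy (3.1). There are $\varepsilon,\delta>0$ such that, whenever the starting points of Algorithm 2.1 satisfy*

$$\|x^0-x^*\|<\varepsilon,\qquad\|x^{-1}-x^0\|\le\delta,$$

*all the iterates are defined and converge $q$-superlinearly to $x^*$.*

*Proof.* Let $Q(r)$ be the cube with center $x^*$ and radius $r$, and put

$$E(z)=I-A^{-1}F'(z),\qquad E_k=I-A^{-1}B_k,\qquad \omega(r)=n\max_{z\in Q(r)}\max_j\|E(z)e_j\|.$$

The function $\omega$ is nondecreasing, and $\omega(r)\to\omega(0)=0$ as $r\to0$. Choose $\rho>0$ with $Q(\rho)\subset D$ and $\omega(\rho)\le1/5$. Take $\varepsilon=\delta=\rho/2$, so that $x^{-1},x^0\in Q(\rho)$. Write $r_{-1}=\rho$ and $r_k=\|x^k-x^*\|$ for $k\ge0$. We show by induction on $k\ge0$ that $x^{k+1}$ is defined and

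$$r_{k+1}\le\tfrac52\,\omega(r_{\tau(k)})\,r_k\le\tfrac12\,r_k. \tag{3.2}$$

Suppose that the iterates through $x^k$ are defined and $r_{-1}\ge r_0\ge\dots\ge r_k$, as is the case for $k=0$. Then $x^t,\dots,x^k\in Q(r_t)$ for $-1\le t\le k$. By Lemma 2.2, $B_k$ is defined. The same lemma, applied to the last step that moved $j$, gives

$$\|E_ke_j\|\le\omega(r_t)/n\quad\text{if one of } s^t,\dots,s^{k-1}\text{ moves } j. \tag{3.3}$$

For $t=-1$ this covers every column. Hence $\|E_k\|\le1/5$, the matrix $B_k=A(I-E_k)$ is nonsingular, and $x^{k+1}$ is defined. For $t=\tau(k)$ it covers every $j$ with $s_j^k\ne0$. So, with $w=\omega(r_{\tau(k)})$,

$$\|E_ks^k\|\le w\|s^k\|\le w(r_k+r_{k+1}).$$

Writing $u=x^k-x^*$, we have

$$x^{k+1}-x^*=\big(s^k+A^{-1}F(x^k)\big)+\big(u-A^{-1}F(x^k)\big)=E_ks^k+\int_0^1E(x^*+\theta u)\,u\,d\theta. \tag{3.4}$$

The integral has norm at most $\omega(r_k)r_k\le wr_k$. Therefore $r_{k+1}\le w(2r_k+r_{k+1})$. Since $w\le1/5$, this gives (3.2) and completes the induction.

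By (3.2), $r_k\to0$, and by Lemma 2.3, $\tau(k)\to\infty$. Thus the factor $\frac52\omega(r_{\tau(k)})$ in (3.2) tends to zero. ∎

Inequality (3.2) also yields the rate estimates. For an integer $\nu\ge1$, let $\lambda_\nu>1$ be the unique positive root of

$$\lambda^{\nu+1}-\lambda^\nu-1=0.$$

Recall that the $r$-order is at least $\lambda>1$ if $\limsup_k\|x^k-x^*\|^{1/\lambda^k}<1$.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose also that $\|F'(z)-F'(x^*)\|\le\gamma\|z-x^*\|$ for some $\gamma$ and all $z$ near $x^*$, as holds under (1.2).*

(a) *The $r$-order of $\{x^k\}$ is at least $\lambda_n$.*

(b) *If, from some iteration on, no component of the step vanishes in more than $m$ consecutive steps, then the $r$-order is at least $\lambda_{m+1}$. For $m=0$ this bound is $(1+\sqrt5)/2$.*

*Proof.* Keep the notation of the preceding proof, and choose $C>0$ with $\frac52\omega(r)\le Cr$ on $[0,\rho]$. Let $\nu=n$ in case (a) and $\nu=m+1$ in case (b), and put $\lambda=\lambda_\nu$. There is an integer $t_0\ge0$ such that

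$$\#\{k\ge0:\tau(k)<t\}\le t+\nu\qquad\text{for all integers } t\ge t_0. \tag{3.5}$$

In case (a) this is Lemma 2.3. In case (b) it holds because $\tau(k)\ge k-\nu$ for all large $k$.

Fix $K\ge t_0+\nu$ with $Cr_02^{\nu-K}\le1/2$. For $k\ge K$, sort $\tau(0),\dots,\tau(k)$ as $\sigma_0\le\dots\le\sigma_k$. Taking $t=i-\nu$ in (3.5) shows that $\sigma_i\ge i-\nu$ for $K\le i\le k$. Now iterate (3.2), bounding the first $K$ sorted factors by $1/2$ and the others by $Cr_{i-\nu}$. This gives

$$Cr_{k+1}\le Cr_0\prod_{i=0}^k\tfrac52\,\omega(r_{\sigma_i})\le\frac12\prod_{i=K}^k(Cr_{i-\nu}). \tag{3.6}$$

We claim that $Cr_k\le2^{-\lambda^{k-K}}$ for all $k\ge K-\nu$. For $K-\nu\le k\le K$ this follows from $Cr_k\le Cr_02^{-k}\le1/2$. For larger indices it follows by induction from (3.6), because $\lambda^{-\nu}=\lambda-1$ implies

$$1+\sum_{i=K}^k\lambda^{i-\nu-K}=\lambda^{k+1-K}.$$

Hence $\limsup_k r_k^{1/\lambda^k}\le2^{-\lambda^{-K}}<1$. ∎

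Part (b) contains [5, Thm. 4.2]. Part (a) has no counterpart in [5], and it improves on (b) when $m\ge n$. The number $\lambda_n$ is familiar from other algorithms. It is the classical order bound for the sequential secant method under a uniform independence condition on the steps [6, Chap. 11]. Griewank, Schlenkrich, and Walther [4] obtained it for a two-sided rank-one update without such a condition.

## 4. Concluding remarks.

Well-definedness, linear convergence and superlinear convergence of the SFD algorithm near a root with nonsingular Jacobian all come from the induction for (3.2) and the count in Lemma 2.3. Lipschitz continuity is needed only for the $r$-order.

Like Li's local theorems, our results concern full steps in exact arithmetic, with a column retained exactly when its step component is zero. They do not treat line searches or the positive threshold recommended in [5] for floating-point computation. Li's Kantorovich-type result [5, Thm. 3.2], which infers the existence of a root from data at the starting points, is a separate statement and is neither used nor reproved here.
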